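\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The Sharp Window of Unsafe Step-Size Ratios for Projected Actor-Critic in the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guin and Bhatnagar analysed a tabular algorithm for the Stochastic Shortest Path (SSP) problem whose soft-max parameters are projected to $[-\theta^0,\theta^0]$. Its limiting error is $O(e^{-2\theta^0})$ when the ratio $\rho$ of the actor step-size to the critic step-size tends to zero (Actor-Critic) or to infinity (Critic-Actor). We determine how far this condition can be relaxed. For large $\theta^0$, the same error is attained on every SSP problem with proper policies if $\rho\lesssim(\theta^0)^2$ or $\rho\gtrsim e^{4\theta^0}$. Both thresholds are sharp up to constants. Between them, a travelling wave on a ring of states resets each state to the uniform policy infinitely often. Well inside this window, the worst limiting critic error is $(1+o(1))H\sqrt{2\log|A|/\rho}$ for horizon $H>2$, $|A|$ actions and action gaps at most one. Critic-Actor may have to cross the window. As a result, under all the assumptions of the original theorem, it can need $\exp(\Omega(\epsilon^{-2}))$ steps before its policy stays near-optimal, where $\epsilon$ is its limiting error.
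\end{abstract}

\section{Introduction}
In the Stochastic Shortest Path (SSP) problem, an agent minimizes the expected cost incurred before it reaches a terminal state \cite{NDP}. Guin and Bhatnagar \cite{GB} study a model-free tabular algorithm for this problem. A critic learns values with step-sizes $a(n)$. An actor learns soft-max parameters, or logits, with step-sizes $b(n)$, and the logits are projected to $[-\theta^0,\theta^0]$. Theorem 1 of \cite{GB} gives almost-sure convergence to a near-optimal set for Actor-Critic (AC), where $b(n)/a(n)\to0$, and for Critic-Actor (CA), where $b(n)/a(n)\to\infty$. The error is $O(e^{-2\theta^0})$ in both cases, and the authors leave the choice between them to the user.

This paper asks how much separation each order needs. The answer depends on $\theta^0$ and is very asymmetric. The guarantee of AC survives until the actor is about $(\theta^0)^2$ times \emph{faster} than the critic. The guarantee of CA begins only when the actor is about $e^{4\theta^0}$ times faster. Table~\ref{tab} summarizes the results.

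\subsection{Related Work}
The recursion is Algorithm 3 of Konda and Borkar \cite{KB}, who treated discounted costs. Its timescales were reversed in \cite{BBG}, and both orders were carried over to the SSP problem in \cite{GB}. Singh, Borkar and Moulines \cite{SBM} recently obtained rates for an on-line version, with a ratio that tends to zero. Like them, we handle the projection through the Skorokhod map. These are the closest earlier works, and none of them treats a finite positive ratio.

Other actor-critic algorithms have been analysed on a single timescale. For policy-gradient actors, see \cite{DM,OG,CZ,Kumar}. Hamza and Chen \cite{HC} prove last-iterate optimality with a Q-value critic. The conditions in \cite{CZ,HC} ask for a ratio below a problem-dependent threshold, and they are sufficient conditions only. We give conditions on both sides of the unsafe range, together with matching examples.

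Williams and Baird \cite{WB} showed that asynchronous policy iteration can cycle on a ring of states when the updates are badly ordered. Uneven updates also drive the recent counterexamples for Monte Carlo Exploring Starts in \cite{OV}. Our example is a ring too, but its updates are round-robin and its actions have no effect on the transitions.

Our upper bounds follow the sum of the critic and a log-sum-exp of the logits. Relations between these two quantities are familiar from dynamic policy programming \cite{Azar} and path consistency learning \cite{Nachum}. Under projection, their sum behaves much like the play operator of hysteresis theory \cite{KP}. The rebound in our example resembles a collision in the Toda lattice \cite{Toda}. We use no theorem from these four works.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Ratio & Limiting critic error & Limiting policy loss & Reference\\ \hline
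$\rho\to0$ & $O(e^{-2\theta^0})$ & $O(e^{-2\theta^0})$ & \cite{GB}\\ \hline
$\rho\lesssim(\theta^0)^2$ & $O(e^{-2\theta^0})$ & $O(e^{-2\theta^0})$ & Theorem~\ref{upper}\\ \hline
$(\theta^0)^2\ll\rho\ll e^{4\theta^0}$ & $\sim H\sqrt{2\log|A|/\rho}$ & $\geq 1-1/|A|$ & Corollary~\ref{const}\\ \hline
$\rho\gtrsim e^{4\theta^0}$ & $O(e^{-2\theta^0})$ & $O(e^{-2\theta^0})$ & Theorem~\ref{upper}\\ \hline
$\rho\to\infty$ & $O(e^{-2\theta^0})$ & $O(e^{-2\theta^0})$ & \cite{GB}\\ \hline
\end{tabular}
\caption{Upper limits of the errors. The middle row is a worst case over problems with horizon $H>2$ and action gaps at most one.}
\label{tab}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item We prove that the two-timescale accuracy holds almost surely for all ratios outside a window $[(\theta^0)^2/K,\,Ke^{4\theta^0}]$ (Theorem~\ref{upper}).
\item We construct an example showing that both ends of the window are sharp up to constants (Theorem~\ref{lower} and Remark~\ref{sharp}).
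\item We find the worst limiting critic error inside the window, including its leading constant (Theorem~\ref{upper} and Corollary~\ref{const}).
\item We give a lower bound, doubly exponential in $\theta^0$, on the settling time of CA with standard step-sizes (Corollary~\ref{ca}).
\end{enumerate}

\section{Preliminaries}
Consider a finite Markov decision process with state space $S$, action space $A$, transition probabilities $p(i,u,j)$ and costs $g(i,u,j)$. The state $i_0$ is absorbing and cost-free. Put $S^-=S\setminus\{i_0\}$ and $m=|A|\geq2$. We make the Basic Assumption of \cite{GB}.
\begin{assumption}\label{proper}
Every stationary policy reaches $i_0$ with probability one from every state.
\end{assumption}
Let $V^\pi$ be the expected total cost of a policy $\pi$, and let $V^*$ be the optimal cost. Norms are maximum norms, and $k^\pm=\max(\pm k,0)$. For vectors indexed by $S^-$, write
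\[
P_{iu}x=\sum_{j\in S^-}p(i,u,j)x_j,\qquad
k_{iu}(V)=\sum_{j\in S}p(i,u,j)g(i,u,j)+P_{iu}V-V(i).
\]
The action gaps are $\Delta_{iu}=k_{iu}(V^*)\geq0$. Each state has an action with zero gap, and an action with positive gap is called suboptimal. Let $\Delta$ be the largest gap and $\Delta_{\min}$ the smallest positive gap. We exclude the trivial case $\Delta=0$.

The maximal expected termination times $\xi_i$ satisfy $\xi_i=1+\max_uP_{iu}\xi$. The horizon is $H=\max_i\xi_i$. We use the following standard comparison principle.

\begin{lemma}\label{comp}
Let $d\geq0$.
\begin{itemize}
\item[(i)] If $x_i\leq d+\max_uP_{iu}x$ for all $i$, then $x\leq d\xi$.
\item[(ii)] Suppose $\dot x_i\leq d+\max_uP_{iu}x-x_i$ for all $i$. Then the inequality $x\leq d\xi$ is preserved forward in time. If $x(\cdot)$ is defined and bounded on $\mathbb R$, the inequality holds at all times.
\end{itemize}
\end{lemma}
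\begin{proof}
For (i), let $P$ be the matrix of a maximizing policy. Then $x\leq d(I-P)^{-1}\mathbf 1\leq d\xi$. In (ii), the function $\max_i(x_i-d\xi_i)^+$ is nonincreasing. In the bounded case, the vector $(\sup_tx_i(t))_i$ satisfies the hypothesis of (i).
\end{proof}

The Skorokhod map $\Lambda$ on an interval keeps a continuous path in the interval by pushing inward, and only while the constrained path is at an endpoint. We call the endpoints the floor and the ceiling. The map $\Lambda$ is Lipschitz in the uniform norm, with an absolute constant \cite{KLRS}. Applied to a piecewise linear path, it reproduces at the nodes the recursion that projects after each increment.

\section{The Tabular Algorithm with a Finite Step-Size Ratio}
The policy is $\pi_\theta(i,u)\propto\exp\theta(i,u)$. At step $n$, a state $Y_n$ and a state-action pair $Z_n$ are selected without using future samples. Let $\nu_1(i,n)$ and $\nu_2(i,u,n)$ count the earlier selections of $i$ and $(i,u)$. The off-line algorithm of \cite{GB} is
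\begin{align}
V_{n+1}(i)&=V_n(i)+a(\nu_1(i,n))\big[g(i,u_n,j_n)+V_n(j_n)-V_n(i)\big],\label{critic}\\
\theta_{n+1}(i,u)&=\Gamma\Big(\theta_n(i,u)-b(\nu_2(i,u,n))\big[g(i,u,j'_n)+V_n(j'_n)-V_n(i)\big]\Big).\label{actor}
\end{align}
In \eqref{critic}, $i=Y_n$, $u_n\sim\pi_{\theta_n}(i,\cdot)$ and $j_n\sim p(i,u_n,\cdot)$. In \eqref{actor}, $(i,u)=Z_n$ and $j'_n\sim p(i,u,\cdot)$. All other entries are unchanged, $V_n(i_0)=0$, and $\Gamma$ is the projection to $[-\theta^0,\theta^0]$.

We replace the step-size conditions of \cite{GB} by the requirement that all local clocks run evenly, with the actor's clocks $\rho$ times as fast as the critic's.

\begin{assumption}[Ratio $\rho\in(0,\infty)$]\label{clock}
The step-sizes are positive and square summable. There is a sequence $t(n)\uparrow\infty$ with $t(n+1)-t(n)\to0$ such that each of the clocks
\[
\tilde t(n)=\sum_{l<\nu_1(i,n)}a(l),\qquad \tilde t(n)=\frac1\rho\sum_{l<\nu_2(i,u,n)}b(l)
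\]
satisfies, almost surely and for every $T$,
\[
\sup\big\{|\tilde t(n')-\tilde t(n)-t(n')+t(n)|:0\leq t(n')-t(n)\leq T\big\}\to0\quad(n\to\infty).
\]
\end{assumption}

\begin{remark}\label{ex}
Suppose $na(n)\to a_0>0$, $b(n)/a(n)\to\rho$, and all selection frequencies have positive limits. Then Assumption~\ref{clock} holds with $t(n)=a_0\log(n+1)$. This covers round-robin selection and i.i.d.\ selection with full support.
\end{remark}

Throughout, we put
\[
\ell=2\theta^0,\qquad q(s)=\frac{m-1}{m-1+e^s},\qquad U(s)=\int_s^\infty q=\log\big(1+(m-1)e^{-s}\big).
\]
Note that $U(0)=\log m$ and $|q'|\leq q$.

Let $\hat V$ be the optimal cost over soft-max policies with logits in $\{-\theta^0,\theta^0\}$, and put $\hat k_{iu}=k_{iu}(\hat V)$. The Bellman equation for this restricted problem is equivalent to
\begin{equation}\label{hat}
\sum_u\hat k_{iu}^+=e^\ell\sum_u\hat k_{iu}^-,\qquad i\in S^-.
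\end{equation}
This is the equation for the two-timescale limit in the proof of Lemma 5 of \cite{GB}. Comparison with the policy that puts one optimal action at the ceiling and all other actions at the floor gives
\begin{equation}\label{bias}
0\leq\hat V-V^*\leq Hm\Delta e^{-\ell},\qquad \hat k_{iu}\leq\hat\Delta:=\Delta(1+Hme^{-\ell}).
\end{equation}

\section{Convergence Analysis Outside the Window}
Put $c=\ell/\rho$ and $z_{iu}=(\theta(i,u)+\theta^0)/\rho\in[0,c]$. With $k_{iu}=k_{iu}(V)$, the limiting ODE is
\begin{equation}\label{ode}
\dot V(i)=\sum_u\pi_\theta(i,u)k_{iu},\qquad
\dot z_{iu}=-k_{iu}+k_{iu}^+I\{z_{iu}=0\}-k_{iu}^-I\{z_{iu}=c\}.
\end{equation}
Derivatives are understood almost everywhere. A \emph{complete solution} is a bounded solution defined on all of $\mathbb R$.

\begin{lemma}\label{limit}
Under Assumptions~\ref{proper} and \ref{clock}, almost surely the iterates are bounded and each of their limit points lies on a complete solution.
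\end{lemma}
\begin{proof}
Lemma 1 of \cite{GB} states that $\sup_n\|V_n\|<\infty$ almost surely. Its proof uses Assumption~\ref{proper} and the Robbins--Monro conditions on the critic, and nothing about the actor's step-sizes; see also Section 4.3 of \cite{NDP}. The noise terms are martingale differences of size $O(1+\|V_n\|)$, so their sums weighted by the step-sizes converge almost surely.

Place the $n$th iterate at time $t(n)$ and interpolate. Given a convergent subsequence with indices $n_k$, shift the time origin to $t(n_k)$. By Assumption~\ref{clock}, the shifted paths and the unprojected sums of actor increments are asymptotically equicontinuous on compact intervals. The measures defined by the clocks converge there to Lebesgue measure. The Arzel\`a--Ascoli theorem and the continuity of $\Lambda$ give a limit path on $\mathbb R$ that solves \eqref{ode}.
\end{proof}

Fix a complete solution for the rest of this section, and let $x=V-V^*$. Then
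\begin{equation}\label{xeq}
k_{iu}=\Delta_{iu}+P_{iu}x-x_i,\qquad \dot x_i=\sum_u\pi_\theta(i,u)(\Delta_{iu}+P_{iu}x)-x_i.
\end{equation}
Lemma~\ref{comp}, applied to $x$ and $-x$, gives $0\leq x_i\leq R:=H\Delta$. Hence $k_{iu}\leq2R$ and $\dot x_i\geq-x_i$. Define
\[
\Sigma_i=\sum_ue^{\rho z_{iu}},\qquad W_i=x_i+\frac1\rho\log\frac{\Sigma_i}{m},\qquad c'=c-\frac{\log m}{\rho},
\]
\[
E_i=\sum_{u:z_{iu}=0}\pi_\theta(i,u)k_{iu}^+,\qquad D_i=\sum_{u:z_{iu}=c}\pi_\theta(i,u)k_{iu}^-.
\]
The quantity $W_i$ changes only through the projection.

\begin{lemma}\label{W}
We have $x_i\leq W_i\leq x_i+c$ and $\dot W_i=E_i-D_i$. Moreover,
\[
E_i\leq 2Rm/\Sigma_i=2Re^{-\rho(W_i-x_i)},\qquad D_i=0\ \text{ unless }\ W_i\geq x_i+c'.
\]
On an interval where $x_i\geq\mu$, the inequality $W_i\geq\mu+c'$ is preserved forward in time.
\end{lemma}
\begin{proof}
The first bounds follow from $m\leq\Sigma_i\leq me^\ell$. In $\dot W_i=\dot x_i+\sum_u\pi_\theta(i,u)\dot z_{iu}$, the unprojected terms cancel. An action at the floor has probability $1/\Sigma_i$. An action at the ceiling forces $\Sigma_i\geq e^\ell$, that is, $W_i\geq x_i+c'$. Finally, $\dot W_i\geq0$ whenever $W_i<\mu+c'$.
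\end{proof}

\subsection{A Bound for Every Ratio}
\begin{lemma}\label{all}
At all times and states,
\[
-H\Big(c+\sqrt{m\hat\Delta/\rho}\Big)\leq V(i)-\hat V(i)\leq H\Big(c+\sqrt{2\hat\Delta\log m/\rho}\Big).
\]
\end{lemma}
\begin{proof}
Let $\hat x=\hat V-V^*$ and $M_j=\sup_t(x_j-\hat x_j)$. Fix $i$, and put $L=\max_uP_{iu}M$ and $w=W_i-\hat x_i-L-c$. By Lemma~\ref{W},
\[
k_{iu}\leq\hat k_{iu}-w,\qquad x_i-\hat x_i\leq L+c+w.
\]
Consider an interval starting at $t_0$ on which $w>0$, and let $r(t)=\rho\int_{t_0}^tw$. Every action with $\hat k_{iu}\leq0$ has $\rho z_{iu}\geq\min(r,\ell)$. By \eqref{hat}, there is at least one such action, and only the other actions contribute to $E_i$. Thus $\dot w\leq\hat\Delta q(r)$ while $r<\ell$.

Once $r\geq\ell$, all actions with $\hat k_{iu}\leq0$ are at the ceiling. Then \eqref{hat} gives
\[
\Sigma_i\dot w\leq\sum_u\hat k_{iu}^+-e^\ell\Big(\sum_u\hat k_{iu}^-+w\Big)=-e^\ell w,
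\]
so $\dot w\leq-w/m$. In both cases $w\dot w\leq\hat\Delta q(r)\dot r/\rho$, and therefore
\[
w(t)^2\leq w(t_0)^2+2\hat\Delta\log m/\rho.
\]
Given $t$ with $w(t)>0$, we can choose $t_0$ to make $w(t_0)$ arbitrarily small. Otherwise $w$ would be bounded away from zero on $(-\infty,t]$. Then $\dot w\leq-w/m$ would hold on that whole half-line, contradicting boundedness. Hence $M_i\leq L+c+\sqrt{2\hat\Delta\log m/\rho}$, and Lemma~\ref{comp} gives the upper bound.

For the lower bound, let $M_j=\sup_t(\hat x_j-x_j)$, $L=\max_uP_{iu}M$ and $w=\hat x_i-W_i-L$. Now $k_{iu}\geq\hat k_{iu}+w$ and $\hat x_i-x_i\leq L+c+w$. Define $r$ as before. While $r<\ell$, we have $\dot w\leq\max_u\hat k_{iu}^-\leq m\hat\Delta e^{-\ell}$. Once $r\geq\ell$, all actions with $\hat k_{iu}\geq0$ are at the floor, and \eqref{hat} gives $\Sigma_i\dot w\leq-w$. The same argument yields $(w^+)^2\leq2m\hat\Delta\ell e^{-\ell}/\rho\leq m\hat\Delta/\rho$. Apply Lemma~\ref{comp} again.
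\end{proof}

\subsection{Large Ratios}
\begin{lemma}\label{large}
There is $K$, depending only on $m,H,\Delta,\Delta_{\min}$, such that if $\ell\geq K$ and $\rho\geq Ke^{2\ell}$, then every suboptimal action has probability at most $e^{-\ell}$ at all times.
\end{lemma}
\begin{proof}
Let $u$ be suboptimal at $i$. For large $K$, \eqref{bias} gives $\hat k_{iu}\geq\Delta_{\min}/2$. By \eqref{hat}, some $u'$ then has $\hat k_{iu'}\leq-e^{-\ell}\Delta_{\min}/(2m)$. Since $c\leq\rho^{-1/2}$, Lemma~\ref{all} gives $\|V-\hat V\|=O(e^{-\ell}/\sqrt K)$. For large $K$, therefore, $k_{iu}$ is positive and $k_{iu'}$ is negative, and both are bounded away from zero on $\mathbb R$. So $u$ is always at the floor and $u'$ is always at the ceiling.
\end{proof}

\subsection{Small Ratios}
In this subsection $\ell\geq K$ and $\rho\leq\ell^2/K$, where $K\geq1$ will be chosen large depending on the SSP problem. Thus $c\geq K/\ell$ and $c\geq\rho^{-1/2}$. Put $\lambda=\min(c,4R)$. By \eqref{bias} and Lemma~\ref{all}, there is $C_1\geq1$, depending only on the problem, such that
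\[
0\leq x_i\leq C_1\lambda,\qquad\dot x_i\geq-C_1\lambda.
\]
We first find intervals on which the ceiling has little effect.

\begin{lemma}\label{avg}
Let $\beta>0$. If $K$ is large enough, every half-line $(-\infty,t]$ contains an interval $J$ with $|J|\geq c/(\beta\lambda)$ on which each $D_i$ has average at most $\beta\lambda$.
\end{lemma}
\begin{proof}
Suppose first that $c\geq4R$. We have $D_i=0$ while $W_i<c'$. Once $W_i\geq c'$, this inequality persists and $W_i-x_i\geq c/2$ for large $K$. Hence $\int_JD_i\leq R+c+2Re^{-\ell/2}|J|$ for every $J$. Any sufficiently long $J$ will do.

Now let $c<4R$, so that $\lambda=c$. Choose $\zeta>0$ and $T_0\geq\max(1,1/\beta)$ with
\[
14H\zeta\leq\tfrac14,\qquad14H\zeta(1+4C_1)\leq\beta/2,\qquad C_1e^{-T_0}\leq\zeta.
\]
Take $K$ large enough that $c'\geq(1-\zeta)c$.

\emph{Step 1: choice of the interval.} The total oscillation $\sum_i(\max x_i-\min x_i)$ on any interval is at most $|S^-|C_1c$. Start with an interval in the half-line of length $T=2^{1+\lceil|S^-|C_1/\zeta\rceil}T_0$. If passing to one of its halves lowers the total oscillation by more than $\zeta c$, do so and repeat. This stops at an interval $I$ whose halves have length at least $T_0$.

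Let $M_i$ and $\mu_i$ be the maximum and minimum of $x_i$ on $I$. On each half of $I$, $x_i$ comes within $\zeta c$ of both. Let $J$ be the right half, and put $d=M-\mu$.

For each $i$, choose $u=u(i)$ minimizing $\Delta_{iu}+P_{iu}\mu$. The minimum $\underline L_i$ lies in $[0,C_1c]$. On $I$ we have $\dot x_i\geq\underline L_i-x_i$, so $x_i\geq\underline L_i-\zeta c$ on $J$. It follows that
\begin{equation}\label{Li}
L_i:=\Delta_{iu}+P_{iu}M\leq\mu_i+P_{iu}d+2\zeta c.
\end{equation}

\emph{Step 2: $W_i$ can hardly rise above $L_i$.} We claim that for $t'<t''$ in $I$,
\begin{equation}\label{rise}
W_i(t'')\leq\max\{W_i(t'),L_i+3\zeta c\}+\zeta c.
\end{equation}
It suffices to bound the integral of $E_i$ over the times when $W_i\geq L_i+3\zeta c$. At those with $x_i\leq L_i+2\zeta c$, Lemma~\ref{W} gives $E_i\leq2Re^{-\zeta\ell}$.

The remaining times lie in components of $\{t\in I:x_i>L_i+\zeta c\}$ on which $x_i$ exceeds $L_i+2\zeta c$ somewhere. Each such component, except possibly the last, contains a descent of size $\zeta c$. There are therefore at most $1+C_1T/\zeta$ of them. On a component, $k_{iu}\leq-\zeta c$. At time $s$ after it begins, $\rho z_{iu}\geq\min(\ell,\zeta\ell s)$, so $E_i\leq2Rm(e^{-\ell}+e^{-\zeta\ell s})$. The integral in question is thus at most
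\[
\Big(1+\frac{C_1T}{\zeta}\Big)\frac{2Rm}{\zeta\ell}+4RmTe^{-\zeta\ell}=O(1/\ell).
\]
Since $1/\ell\leq c/K$, this is at most $\zeta c$ for large $K$. This proves \eqref{rise}.

\emph{Step 3: the oscillations can hardly exceed $c$.} Choose $t'$ in the left half of $I$ with $x_i(t')\leq\mu_i+\zeta c$. Then $W_i(t')\leq\mu_i+c+\zeta c$. By \eqref{Li} and \eqref{rise},
\[
W_i\leq\mu_i+\max(c,P_{iu}d)+6\zeta c\quad\text{on }J.
\]
Also $M_i\leq\max_JW_i+\zeta c$, so $d_i\leq\max(c,P_{iu}d)+7\zeta c$. The vector $d'=(d-c\mathbf1)^+$ therefore satisfies $d'_i\leq P_{iu}d'+7\zeta c$. Lemma~\ref{comp} gives $d'_i\leq7H\zeta c$, and hence
\begin{equation}\label{Wtop}
W_i\leq\mu_i+c+13H\zeta c\quad\text{on }J.
\end{equation}

\emph{Step 4: the bound on $D_i$.} Call a time in $J$ a contact if $W_i\geq x_i+c'$. At other times $D_i=0$. At a contact, \eqref{Wtop} gives $x_i\leq\mu_i+c/4$. From the first contact onward, $W_i\geq\mu_i+c'$ by Lemma~\ref{W}, so $W_i$ stays in a range of length $14H\zeta c$.

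Cover the contacts by successive intervals, each starting at a contact and ending when $x_i$ reaches $\mu_i+c/2$ or $J$ ends. Consecutive intervals are at least $1/(4C_1)$ apart, so there are at most $1+4C_1|J|$ of them. On each one, $W_i-x_i\geq c/4$ and $E_i\leq2Re^{-\ell/4}$. Integrating $D_i=E_i-\dot W_i$ over these intervals gives
\[
\frac1{|J|}\int_JD_i\leq14H\zeta(1+4C_1)c+2Re^{-\ell/4}.
\]
This is at most $\beta c$ for large $K$, because $c\geq1/\ell$.
\end{proof}

\begin{lemma}\label{small}
If $K$ is large enough, every suboptimal action has probability at most $2e^{-\ell}$ at all times.
\end{lemma}
\begin{proof}
Let $r_0=\min(\Delta_{\min}/2,c/4)$ and $\beta_1=|S^-|H(m+1)\beta$. Choose $\beta$, depending only on the problem, so that $2H\beta_1\lambda<r_0$. Let $J$ be an interval from Lemma~\ref{avg}, and denote averages over $J$ by bars.

An action at the ceiling has probability at least $1/m$. For an optimal action $u$, this gives $\dot z_{iu}\geq x_i-P_{iu}x-mD_i$. Hence $\bar x_i\leq P_{iu}\bar x+(m+1)\beta\lambda$, and Lemma~\ref{comp} yields
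\begin{equation}\label{xavg}
\sum_i\bar x_i\leq\beta_1\lambda.
\end{equation}

\emph{Step 1: if $i$ has a suboptimal action $u$, then $W_i\geq c'$ at all times.} Otherwise, by Lemma~\ref{W}, $W_i<c'$ and $D_i=0$ on a left half-line. As $W_i$ is bounded, $E_i$ is integrable there. Since $\dot z_{iu}\leq-k_{iu}+me^\ell E_i$, we have $\int_Jk_{iu}\leq2c$ when $J$ is far enough to the left. But $k_{iu}\geq\Delta_{\min}-x_i$. So \eqref{xavg} gives $\Delta_{\min}\leq3\beta_1\lambda$, which contradicts the choice of $\beta$.

\emph{Step 2: a good time.} We use the usual rising-sun argument. Write $J=[t_0,t_1]$, and let $t_*$ minimize
\[
F(t)=\int_{t_0}^t\Big(\sum_ix_i-2\beta_1\lambda\Big)
\]
on $J$. By \eqref{xavg}, $F(t_*)\leq-\beta_1\lambda|J|$, so $t_*-t_0\geq|J|/2$. On every interval $[t,t_*]\subset J$, the average of $\sum_ix_i$ is at most $2\beta_1\lambda$. In particular, $\|x(t_*)\|\leq2\beta_1\lambda$.

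For a suboptimal action, it follows that $\int_t^{t_*}k_{iu}\geq2\beta_1\lambda(t_*-t)$. This is at least $c$ when $t=t_0$. Hence $z_{iu}(t_*)=0$. Indeed, if it were positive, integrating \eqref{ode} from the last visit to the floor in $[t_0,t_*]$, or from $t_0$ if there is none, would give a contradiction.

\emph{Step 3: trapping.} After $t_*$, and as long as $\|x\|\leq r_0$, every suboptimal action has $k_{iu}>0$ and stays at the floor. By Step 1, its probability is
\begin{equation}\label{prob}
1/\Sigma_i\leq e^{-\ell+\rho x_i}\leq e^{-3\ell/4}.
\end{equation}
Apply Lemma~\ref{comp}(ii) to \eqref{xeq} with $d=\max(2\beta_1\lambda,m\Delta e^{-3\ell/4})$. For large $K$ we have $Hd<r_0$, so $\|x\|$ never reaches $r_0$.

The time $t_*$ can be taken arbitrarily far to the left. Thus \eqref{prob} holds on $\mathbb R$, and Lemma~\ref{comp} gives $\|x\|\leq Hm\Delta e^{-3\ell/4}$. As $\rho\leq\ell^2$, we get $\rho x_i\leq\log2$ for large $K$. The first inequality in \eqref{prob} now proves the lemma.
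\end{proof}

\subsection{Main Result}
\begin{theorem}\label{upper}
Under Assumptions~\ref{proper} and \ref{clock}, the following hold almost surely from every initial point.
\begin{itemize}
\item[(a)] For all $\theta^0$ and $\rho$, with $\hat\Delta=\Delta(1+Hme^{-2\theta^0})$,
\[
\limsup_n\|V_n-V^*\|\leq H\bigg(\sqrt{\frac{2\hat\Delta\log m}{\rho}}+\frac{2\theta^0}{\rho}+m\Delta e^{-2\theta^0}\bigg).
\]
\item[(b)] There is $K$, depending only on the SSP problem, such that if $\theta^0\geq K$ and either $\rho\leq(\theta^0)^2/K$ or $\rho\geq Ke^{4\theta^0}$, then
\[
\limsup_n\max\big\{\|V_n-V^*\|,\|V^{\pi_{\theta_n}}-V^*\|\big\}\leq2Hm\Delta e^{-2\theta^0}.
\]
For the second range of $\rho$, $K$ depends only on $m,H,\Delta,\Delta_{\min}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{limit}, it suffices to prove the bounds on complete solutions. Part (a) follows from $x\geq0$, \eqref{bias} and Lemma~\ref{all}. In (b), Lemmas~\ref{large} and \ref{small} give $\sum_u\pi_\theta(i,u)\Delta_{iu}\leq2m\Delta e^{-\ell}$ at all times. Apply Lemma~\ref{comp}(ii) to $x$ and Lemma~\ref{comp}(i) to $V^{\pi_\theta}-V^*$.
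\end{proof}

\section{A Ring Example}\label{ring}
Fix $m\geq2$ and $H>2$, and put $\gamma=1-1/H$. The non-terminal states are the integers modulo $N$. Under every action, state $j$ moves to $j-1$ with probability $\gamma$ and terminates otherwise. One action is free, and the other $m-1$ actions cost $1$. Thus the horizon is $H$, $V^*=0$ and $\Delta=\Delta_{\min}=1$. With $\eta=q(\ell)$, we have $\hat V(j)=H\eta$ for all $j$. A policy that is uniform at $j$ has $V^\pi(j)\geq1-1/m$.

Let $Y_n$ cycle through the states and $Z_n$ through the state-action pairs. Sweep $r$ consists of the $Nm$ steps starting at $n=rNm$. It updates each logit once and each critic entry $m$ times. Its total critic step-size and its ratio are
\[
h_r=\sum_{l=0}^{m-1}a(mr+l),\qquad\rho_r=b(r)/h_r.
\]
We allow $\rho_r$ to vary slowly, in order to cover CA as well.

We start at the two-timescale limit and change a single critic entry. All free actions are at the ceiling, all costly actions are at the floor, and
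\begin{equation}\label{init}
V_0(0)=H\sqrt{2\log m/\rho_0},\qquad V_0(j)=\hat V(j)\quad(j\neq0).
\end{equation}

Here is the mechanism. A sudden rise of $V(j-1)$ gives every action at $j$ a positive mean temporal difference. The costly logits cannot fall further, so the free logit falls to meet them and the policy becomes uniform. This drives $V(j)$ up. The free logit starts to recover when $V(j)$ passes $\gamma V(j-1)$, but during the recovery $V(j)$ overshoots by about $\sqrt{2\log m/\rho}$. The same then happens at $j+1$. The overshoot makes up for the factor $\gamma$, and the wave keeps its height.

\section{Analysis of the Ring Inside the Window}
Let $s_j\in[0,\ell]$ be the height of the free logit of state $j$ above the floor. We multiply both the critic and time by $\sqrt\rho$, and denote the results by $X_j$ and $\tau$. The proof of Theorem~\ref{lower} shows that the iterates then satisfy
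\begin{equation}\label{scaled}
\begin{split}
X_j(\tau)&=X_j(0)+\int_0^\tau\big[q(s_j)-\varepsilon\omega X_j+\varepsilon\gamma X_{j-1}\big]+e_j(\tau),\\
s_j&=\Lambda\Big[\ell+\int_0^{\cdot}y_j+f_j\Big],\qquad y_j=X_j-\gamma X_{j-1}.
\end{split}
\end{equation}
Here $\varepsilon(\tau)=\rho^{-1/2}$, the factor $\omega(\tau)$ accounts for changes in $\rho$, and $e_j,f_j$ are continuous errors that vanish at $0$. We first study \eqref{scaled} deterministically. Put
\[
\kappa=\sqrt{2\log m},\qquad \bar X=H\kappa,\qquad w=(H-2)\kappa/5.
\]
Then $\bar X=\kappa+\gamma\bar X$ and $\gamma\bar X=\kappa+5w$. Fix $\alpha\in(0,w]$. Let $\zeta=\min(\alpha,\kappa)/(100H)$, and choose $s_*\geq1$ with $2U(s_*-1)\leq\zeta\kappa$.

\subsection{A Single Rebound}
\begin{lemma}\label{bounce}
There is $T$ with the following property. Let $v\in[\kappa+w/2,2\bar X]$, and solve $y'=q(s)$, $s'=y$, with $s$ constrained to be nonnegative, from $(s,y)=(s_*,-v)$. Then $y\leq\kappa$ at all times, $s(T)\geq s_*+1$ and $y(T)\geq\kappa-\zeta$. On a subinterval of $[0,T]$ of length $\sqrt{w\kappa}/2$, we have $s=0$ and $y\leq-\sqrt{w\kappa}/2$.
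\end{lemma}
\begin{proof}
Away from the floor, $y^2/2+U(s)$ is conserved, and $U(0)=\kappa^2/2$. On the way down, therefore, $y^2\geq v^2-\kappa^2\geq w\kappa$, so $s$ reaches $0$ in bounded time. It stays there while $y$ increases to $0$ at rate $q(0)\in[1/2,1)$. Afterwards the solution follows the orbit through $(0,0)$, which does not depend on $v$. On that orbit $y^2=\kappa^2-2U(s)$ and $s\to\infty$.
\end{proof}

\subsection{Propagation of the Wave}
\begin{lemma}\label{wave}
There is $C_0=C_0(m,H,\alpha)$ with the following property. Suppose that \eqref{scaled} holds on a time interval starting at $0$, with $X_j\geq0$ and
\[
\ell\geq C_0,\quad C_0\eta\leq\varepsilon\leq\frac1{C_0\ell},\quad N\ell\varepsilon\geq C_0,\quad|\omega-1|\leq\frac1{2H},\quad|e_j|,|f_j|\leq\frac{\eta}{100H}.
\]
Suppose also that $X_0(0)=\bar X$ and $X_j(0)=H\eta/\varepsilon(0)$ for $j\neq0$. Then
\[
\bar X-2\alpha\leq\max_jX_j<2\bar X
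\]
throughout the interval. The interval is divided into stages of length at most $2\ell/\kappa$, and $s_{k\bmod N}$ reaches $0$ in each completed stage $k$.
\end{lemma}
\begin{proof}
We write $o(1)$ for quantities that tend to zero as $C_0\to\infty$, uniformly in everything except $m,H,\alpha$. Examples are $\ell\varepsilon$, $\eta/\varepsilon$, $1/N$ and $\ell^2q(\ell/2)$. Subscripts on $X,s,y$ are read modulo $N$.

For $k\leq0$, put $\sigma_k=\tau_k=\tau'_k=0$. For $k\geq1$, define
\[
\sigma_k=\inf\{\tau\geq\tau_{k-1}:s_k\leq s_*\},\qquad\tau_k=\sigma_k+T,\qquad\tau'_k=\tau_k+2\ell/\kappa.
\]
Stage $k\geq1$ is $[\tau_{k-1},\tau_k)$, and $k(\tau)$ denotes the current stage. Each integer $j\geq1-N$ labels one cycle of the state $j\bmod N$, consisting of four phases:
\[
\underbrace{[\tau_j,\tau'_j]}_{\text{rising}},\qquad
\underbrace{[\tau'_j,\sigma_{j+N-1}]}_{\text{waiting}},\qquad
\underbrace{[\sigma_{j+N-1},\sigma_{j+N}]}_{\text{falling}},\qquad
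\underbrace{[\sigma_{j+N},\tau_{j+N}]}_{\text{rebounding}}.
\]
Cycles $j\leq0$ have no rising phase, and cycle $1-N$ has no waiting phase. Define
\[
\psi_j(\tau)=\zeta\,2^{3+k(\tau)-j-N},\qquad
\phi_j(\tau)=(\bar X+\alpha)\exp\Big(-\frac1{2H}\int_{\tau_j}^\tau\varepsilon\Big)\quad(j\geq0),
\]
and $\phi_j=0$ for $j<0$. We show that the following inequalities never fail:
\begin{itemize}
\item[(A)] $X_j<2\bar X$;
\item[(B)] $y_j>\kappa/2$ while $j$ is rising;
\item[(C)] $y_j>-\psi_j$ while $j$ is waiting;
\item[(D)] $X_j<\phi_j+2w$ while $j$ is rising, waiting or falling.
\end{itemize}
They hold initially. Steps 1--3 concern times up to and including a supposed first failure. By (A), $|y_j|\leq2\bar X$ at these times. Also, on any interval of length $O(\ell)$,
\begin{equation}\label{short}
\text{the change in }X_j\text{ equals }\textstyle\int q(s_j)+o(1).
\end{equation}

\emph{Step 1: rising and waiting.} Lower bounds on $s_j$ follow by integrating from its last visit to the ceiling, or from the start of the phase if there is none. While $j$ is rising, (B) gives
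\begin{equation}\label{rising}
s_j\geq\min\{\ell,s_*+\kappa(\tau-\tau_j)/2\}-\eta,\qquad\int_{\tau_j}^\tau q(s_j)\leq\zeta+o(1).
\end{equation}
In particular, every waiting phase starts with $s_j\geq\ell-\eta$.

Suppose that all stages so far, including the elapsed part of the current one, have length at most $2\ell/\kappa$. Since $\psi_j$ doubles at each stage, $\int_0^\tau\psi_j\leq4\ell\psi_j(\tau)/\kappa$. While $j$ is waiting, $\psi_j\leq4\zeta$, so (C) gives
\begin{equation}\label{waiting}
\ell-s_j\leq2\eta+4\ell\psi_j/\kappa\leq\ell/5,\qquad
q(s_j)\leq\Big(1+\frac1{2H}\Big)\eta+o(1)\frac{\psi_j}{\ell}.
\end{equation}
The second bound uses $q(s_j)\leq\eta+q(\ell/2)(\ell-s_j)$.

\emph{Step 2: one stage.} We prove by induction that completed stages have length between $\ell/(4\bar X)$ and $2\ell/\kappa$, that the current stage obeys the same upper bound, and that at time $\tau_{k-1}$,
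\begin{equation}\label{ind}
|X_{k-1}-\bar X|\leq\alpha,\qquad X_k\leq3w,\qquad s_k\geq3\ell/4.
\end{equation}
As $N$ is large, the lower bound on stage lengths ensures that the four phases occur in the stated order. For $k=1$, \eqref{ind} follows from the initial values.

Assume \eqref{ind}. During stage $k$, cycle $k-1$ is rising or waiting. By \eqref{short}--\eqref{waiting}, for up to $2\ell/\kappa$ time units of this stage,
\begin{equation}\label{peak}
|X_{k-1}-X_{k-1}(\tau_{k-1})|\leq\zeta+o(1).
\end{equation}
At the start of the stage, $y_k\leq3w+\alpha-\gamma\bar X\leq-\kappa-w$. Let $\tau\leq\sigma_k$ be a time up to which $y_k\leq-\kappa$. The floor has not acted in this stage, so
\[
s_k(\tau')\geq s_*-1+\kappa(\tau-\tau')\qquad(\tau_{k-1}\leq\tau'\leq\tau).
\]
Hence $\tau-\tau_{k-1}\leq\ell/\kappa$ and $\int_{\tau_{k-1}}^\tau q(s_k)\leq\zeta$. By \eqref{short} and \eqref{peak}, $y_k(\tau)\leq-\kappa-w/2$. By continuity, these bounds hold all the way to $\sigma_k$. Together with $|y_k|\leq2\bar X$ and \eqref{ind}, they give
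\[
\ell/(4\bar X)\leq\sigma_k-\tau_{k-1}\leq\ell/\kappa.
\]
Since $T$ is fixed, this proves the bounds on the stage length.

On $[\sigma_k,\tau_k]$, \eqref{rising} and \eqref{waiting} show that $s_{k-1}$ is at least a fixed positive multiple of $\ell$. So $X_{k-1}$ changes there by $o(1)$. By the Lipschitz property of $\Lambda$ and Gronwall's inequality, $(s_k,y_k)$ is uniformly within $o(1)$ of the solution in Lemma~\ref{bounce} with $v=-y_k(\sigma_k)$. On an interval of fixed length, $s_k=o(1)$ while $y_k$ is below a fixed negative number. Thus $s_k$ reaches $0$.

At time $\tau_k$ we have $s_k\geq s_*$ and $|y_k-\kappa|\leq\zeta+o(1)$. Using $X_k=y_k+\gamma X_{k-1}$, we obtain
\[
|X_k(\tau_k)-\bar X|\leq\gamma\alpha+2\zeta+o(1)<\alpha.
\]
The same identity gives $X_k\leq\bar X+\alpha$ throughout the rebound.

It remains to check state $k+1$, which is in cycle $j=k+1-N$. By \eqref{waiting}, $s_{k+1}(\sigma_k)\geq4\ell/5$. Hence $s_{k+1}\geq3\ell/4$ on $[\sigma_k,\tau_k]$. If $j\geq0$, then $N-1$ stages lie between $\tau_j$ and $\tau_k$. So $\int_{\tau_j}^{\tau_k}\varepsilon\geq C_0/(8\bar X)$ and $\phi_j(\tau_k)=o(1)$. If $j<0$, then $\phi_j=0$. In either case, (D) gives $X_{k+1}(\tau_k)\leq3w$. This completes the induction.

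These estimates also show that each falling phase has length $O(\ell)$ and satisfies
\begin{equation}\label{falling}
\textstyle\int_{\text{falling}}q(s_j)\leq\zeta+o(1).
\end{equation}

\emph{Step 3: none of (A)--(D) fails.} Inequality (A) follows from (D) and the bound during rebounds, because $3w<\bar X$.

While $j$ is rising, $j-1$ is rising or waiting. By \eqref{short}--\eqref{waiting}, $y_j\geq\kappa-2\zeta-o(1)$. This gives (B).

For (C), subtracting the equations for $X_j$ and $X_{j-1}$ gives
\[
dy_j=(G_j-\varepsilon\omega y_j)\,d\tau+d(e_j-\gamma e_{j-1}),\qquad
G_j=q(s_j)-\gamma q(s_{j-1})+\varepsilon\gamma y_{j-1}.
\]
The waiting phase of $j$ starts with $y_j\geq\eta$. During it, $j-1$ is first waiting and then falling. While $j-1$ is waiting, (C), \eqref{waiting} and $q(s_j)\geq\eta$ give
\[
G_j\geq\eta/(2H)-o(1)\psi_j/\ell.
\]
While $j-1$ is falling, \eqref{falling} bounds the integral of $(\eta/(2H)-G_j)^+$ by $\zeta+o(1)$, and at these times $\psi_j\geq2\zeta$. The integral of this deficit from $\tau'_j$ to $\tau$ is thus at most $(1/2+o(1))\psi_j(\tau)$.

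Without the deficit and the errors, $y_j$ would stay at least $\eta/(2H)$, since $\varepsilon\omega\leq1$. In the variation-of-constants formula, integration by parts bounds the contribution of the errors by $2\sup|e_j-\gamma e_{j-1}|<\eta/(2H)$. Therefore $y_j\geq-(1/2+o(1))\psi_j$, which gives (C).

For (D), put $\gamma'=1-1/(2H)$ and $u_j=X_j-\phi_j$, so that $u_j(\tau_j)\leq o(1)$. While $j$ is rising or waiting, (D) gives $X_{j-1}\leq\phi_{j-1}+2w\leq\phi_j+2w$. Since $\omega\geq\gamma'$ and $X_j\geq0$,
\[
du_j\leq\big[q(s_j)-\varepsilon\gamma'u_j+2\varepsilon\gamma w\big]\,d\tau+de_j.
\]
While $j$ is falling, the same holds with an extra term whose integral is $o(1)$. By \eqref{rising}, \eqref{waiting} and \eqref{falling}, the integral of $(q(s_j)-2\eta)^+$ over these three phases is at most $2\zeta+o(1)$. As $\eta/\varepsilon=o(1)$, variation of constants gives
\[
u_j\leq2w\gamma/\gamma'+2\zeta+o(1)<2w.
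\]

All four inequalities therefore hold strictly at the supposed first failure, which is a contradiction. The lower bound on $\max_jX_j$ follows from \eqref{ind} and \eqref{peak}.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{lower}
For $m\geq2$, $H>2$ and $\delta\in(0,1)$, there is $C$ with the following property. Run \eqref{critic}--\eqref{actor} as in Section~\ref{ring}, with
\[
\theta^0\geq C,\qquad\sum_rh_r=\infty,\qquad\sum_rh_r^2\leq\frac{e^{-12\theta^0}}{CN}.
\]
Let $\bar r\leq\infty$, and suppose that all sweeps $r\leq\bar r$ satisfy
\begin{equation}\label{window}
C(\theta^0)^2\leq\rho_r\leq\frac{e^{4\theta^0}}{C},\qquad N\geq\frac{C\sqrt{\rho_r}}{\theta^0},\qquad\Big|\log\frac{\rho_{r+1}}{\rho_r}\Big|\leq\frac{h_r}{H}.
\end{equation}
Then, with probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(a)] At the start of every sweep $r\leq\bar r$, $\|V_n-V^*\|\geq(1-\delta)H\sqrt{2\log m/\rho_r}$.
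\item[(b)] If $r_1<r_2\leq\bar r$ and $\sum_{r_1\leq r<r_2}h_r\geq1$, then some state has exactly the uniform policy at the start of a sweep in $[r_1,r_2]$. If $\bar r=\infty$, this happens at every state infinitely often.
\end{itemize}
\end{theorem}
\begin{proof}
The critic stays nonnegative. Stop at sweep $\bar r$, or earlier if a sweep starts with $\|V_n\|>1/2$. Until then the critic lies in $[0,1]$. Every sampled temporal difference of a costly action is therefore nonnegative, and the costly logits stay exactly at the floor.

Within sweep $r$, a critic entry moves by $O(h_r)$ and a logit by $O(e^{2\ell}h_r)$. The increments of $V(j)$ and of the unprojected $s_j$ over the sweep are thus
\[
h_r\big[q(s_j)-V(j)+\gamma V(j-1)\big]\quad\text{and}\quad\rho_rh_r\big[V(j)-\gamma V(j-1)\big],
\]
evaluated at its start, plus martingale differences of sizes $O(h_r)$ and $O(e^{2\ell}h_r)$, plus remainders $O(e^{2\ell}h_r^2)$. The constants do not depend on $N$.

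Place sweep $r$ at time $\sum_{l<r}h_l$. Interpolate $V$, $\log\rho_r$ and the sums of unprojected logit increments linearly in $t$, and obtain $s_j$ by applying $\Lambda$. Set
\[
X_j=\sqrt\rho\,V(j),\qquad d\tau=\sqrt\rho\,dt,\qquad\varepsilon=\rho^{-1/2},\qquad\omega=1-\frac{\dot\rho}{2\rho}.
\]
This gives \eqref{scaled}. Each of $e_j,f_j$ is a remainder $O(e^{3\ell}\sum_rh_r^2)$ plus a stopped martingale with total variance $O(e^{4\ell}\sum_rh_r^2)$, interpolated monotonically between sweeps.

Since $\eta\geq e^{-\ell}/2$, the remainders are below $\eta/(200H)$ for large $C$. By Doob's inequality and a union bound, all errors stay below $\eta/(100H)$ except with probability
\[
O\Big(Ne^{6\ell}\sum_rh_r^2\Big)=O(1/C)\leq\delta.
\]
Take $\alpha=\min(w,\delta\bar X/2)$. The other hypotheses of Lemma~\ref{wave} follow from \eqref{init} and \eqref{window} when $C$ is large. The lemma gives $\|V\|<2\bar X\varepsilon<1/2$, so early stopping does not occur. It also gives (a).

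Each stage lasts $O(1/C_0)$ in the time $t$, so a time interval of length one contains a complete stage. The path $s_j$ is monotone within each sweep. If it reaches $0$ there, it equals $0$ at an endpoint of the sweep. All logits of state $j$ are then equal, which proves (b).
\end{proof}

\begin{corollary}\label{const}
For $m\geq2$, $H>2$ and $\delta\in(0,1)$, there is $C$ such that the following holds whenever
\[
\theta^0\geq C,\qquad C(\theta^0)^2\leq\rho\leq e^{4\theta^0}/C,\qquad N\geq C\sqrt\rho/\theta^0.
\]
Run the ring example with $a(n)=1/(n+mn_0)$ and $b(n)=\rho/(n+n_0)$, where $n_0$ is large enough. With probability at least $1-\delta$, every state has the uniform policy infinitely often, and all limit points of $\|V_n-V^*\|$ lie between
\[
(1-\delta)H\sqrt{2\log m/\rho}\quad\text{and}\quad(1+\delta)H\sqrt{2\log m/\rho}.
\]
Under Assumptions~\ref{proper} and \ref{clock}, the upper bound holds almost surely for every SSP problem with $m$ actions, horizon at most $H$ and $\Delta\leq1$.
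\end{corollary}
\begin{proof}
Here $\rho\leq\rho_r\leq2\rho$ and $\rho_r\to\rho$. Also $|\log(\rho_{r+1}/\rho_r)|=O(h_r^2)$ and $\sum_rh_r^2=O(1/n_0)$. Theorem~\ref{lower} applies with $\bar r=\infty$ after enlarging $C$, and the changes within a sweep tend to zero. Assumption~\ref{clock} holds by Remark~\ref{ex}. In the stated range, $\theta^0/\rho$ and $e^{-2\theta^0}$ are at most $(C\rho)^{-1/2}$, so Theorem~\ref{upper}(a) gives the upper bound.
\end{proof}

\begin{remark}[Sharpness of the window]\label{sharp}
For $\rho=C(\theta^0)^2$, one fixed ring with $N=\lceil C^{3/2}\rceil$ works for all large $\theta^0$. So the first threshold in Theorem~\ref{upper}(b) cannot be improved beyond a constant, even for a fixed problem. At this ratio the critic error is of order $1/\theta^0$ instead of $e^{-2\theta^0}$. All rings share the parameters $m,H,\Delta,\Delta_{\min}$. Thus every ring is safe for $\rho\geq Ke^{4\theta^0}$ with the same $K$, while long rings fail at $\rho=e^{4\theta^0}/C$.
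\end{remark}

We finish with a lower bound for CA itself. Schedule (I) below is an example from \cite{BBG}, and schedule (II) is the one in Remark 1 of \cite{GB}, up to constant factors and a shift of the index:
\[
\begin{array}{lll}
\text{(I)}&a(n)=\dfrac1{n+2n_0},&b(n)=\dfrac{\log(n+n_0)}{n+n_0};\\[3mm]
\text{(II)}&a(n)=\dfrac9{(n+2n_0)\log(n+2n_0)},\quad&b(n)=\dfrac{9\log(n+n_0)}{n+n_0}.
\end{array}
\]
With round-robin selection, both satisfy all the step-size assumptions of \cite{GB} for CA.

\begin{corollary}\label{ca}
Take $m=2$, $H=3$ and $N=\lceil e^{2\theta^0}\rceil$ in Section~\ref{ring}, and let $\epsilon=\|\hat V-V^*\|=3/(1+e^{2\theta^0})$. For $\delta\in(0,1)$, there are $C',c_0>0$ such that the following holds for all large $\theta^0$. Let $n_0=\lceil e^{C'(\theta^0)^2}\rceil$ in (I) and $n_0=\lceil e^{C'\theta^0}\rceil$ in (II). With probability at least $1-\delta$, there is a step $n$ with $\|V^{\pi_{\theta_n}}-V^*\|\geq1/2$ and
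\[
n\geq\exp(c_0/\epsilon^2)\ \text{ for (I)},\qquad n\geq\exp(c_0/\epsilon)\ \text{ for (II)}.
\]
\end{corollary}
\begin{proof}
As $n_0\to\infty$, the following hold uniformly in $r$. For (I), $\rho_r\sim\log(r+n_0)$ and $\log(\rho_{r+1}/\rho_r)=o(h_r)$. For (II), $\rho_r\sim\log^2(r+n_0)$ and $\log(\rho_{r+1}/\rho_r)\sim2h_r/9$. In both cases $\sum_rh_r^2=O(1/n_0)$.

Let $C$ be the constant of Theorem~\ref{lower}. For large $C'$, that theorem applies with $\bar r=\lfloor\exp(e^{4\theta^0}/(2C))\rfloor$ in (I), and with $\bar r=\lfloor\exp(e^{2\theta^0}/\sqrt{2C})\rfloor$ in (II). In both cases, the sum of $h_r$ over $\sqrt{\bar r}\leq r<\bar r$ exceeds one. Part (b) gives the claim.
\end{proof}

The problem in Corollary~\ref{ca} has $O(1/\epsilon)$ states. The shift $n_0$ is quasi-polynomial in $1/\epsilon$ for (I) and polynomial for (II), so it does not account for the exponential delay.

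\section{Conclusions}
We located the step-size ratios at which the tabular algorithm of \cite{GB} can lose its guarantee. They form a window from order $(\theta^0)^2$ to order $e^{4\theta^0}$. Outside the window the two-timescale accuracy is retained, and well inside it we found the worst critic error with its leading constant. The two orders of the timescales are therefore not equally robust. AC moves away from the window, whereas CA with a logarithmic separation can spend doubly exponentially many steps in $\theta^0$ crossing it.

The lower bounds use the initialization \eqref{init} and a horizon $H>2$, and the ring grows with $\sqrt\rho/\theta^0$. They concern the current policy, not its average over time. We have not treated the on-line algorithm of \cite{GB}, whose policy-dependent clocks need not satisfy Assumption~\ref{clock}. It also remains open here whether a wave forms from the zero initialization, and whether the window persists for $H\leq2$.

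\end{document}
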